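# Flattening Ranks by Leaf Deletion

Claude

*Autonomous unpublished manuscript*

We give a short proof of the formula for the rank of a flattening in the general Markov model on a tree. The proof deletes one leaf at a time and uses only two facts of linear algebra: invertible row operations preserve rank, and the ranks of diagonal blocks add.

A formula for the generic rank is the main theorem of [Eriksson, 2005] (Theorem 19.5 there). As printed, that formula is false for some partitions of the leaves. This was discovered in [Snyman et al., 2023], where it was replaced by $m^{\nu}$. Here $m$ is the number of states and $\nu$ is the least number of vertices separating the two sides of the partition. It is this corrected theorem that we prove, in its full generality. It holds on every tree whenever the parameters are positive and the transition matrices are invertible, and hence also for generic parameters. Our contribution is the proof, a single induction that needs neither separate upper and lower bounds nor Menger's theorem.

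Section 1 sets up the model and reviews earlier work, and Section 2 contains the entire proof. We then specialize to binary trees, determine exactly when the printed formula is right, and recover the consistency of Eriksson's tree-building algorithm. The last section compares the argument with its predecessors.

## 1 The Markov model on a tree

Let $T$ be a finite tree with vertex set $V$, and let $\Sigma$ be an alphabet of $m\ge2$ states. Give each vertex $v$ a vector $w_v\in\mathbb R^\Sigma$ and each edge $uv$ an $m\times m$ matrix $M_{uv}$, with the convention $M_{vu}=M_{uv}^{\mathsf T}$. These parameters define a *weight* on the assignments $x\in\Sigma^V$:

$$
p(x)=\prod_{v\in V}w_v(x_v)\prod_{\text{edges }uv}M_{uv}(x_u,x_v).
$$

In the general Markov model, $w_v$ is the root distribution at one vertex and the all-ones vector at the others, and the $M_{uv}$ are the transition matrices. As in [Eriksson, 2005], no normalization is required.

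**Definition 1** A weight is *regular* if it comes from parameters whose entries are all positive and whose edge matrices are all invertible.

For stochastic parameters these are conditions (C1)–(C3) of [Snyman et al., 2023]. A regular weight stays regular when multiplied by a positive function of one coordinate $x_v$, since that factor can be absorbed into $w_v$.

Rank conditions along the edges of $T$ are a basic source of phylogenetic invariants [Allman and Rhodes, 2008]. Eriksson considered arbitrary partitions of the leaves, with a view to tree construction. His approach was carried over to equivariant models in [Casanellas and Fernández-Sánchez, 2011] and to smaller matrices, called subflattenings, in [Sumner, 2017].

The work closest to ours is [Snyman et al., 2023]. From it we take the statement, the use of interior vertices as row and column indices, and the idea of conditioning on a state to obtain a smaller model. Cancelling the invertible matrix on a pendant edge is also standard (see [Sumner, 2017]), and summing out a leaf is the pruning step of [Felsenstein, 1981]. What we add is that the row and column sets may *overlap*. With this freedom any leaf can be deleted, and the effect on the rank is known exactly.

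## 2 Flattenings and separators

In this section $A$ and $B$ are arbitrary subsets of $V$. They may be empty, intersect, or contain interior vertices. We write $x_A$ for the restriction of $x$ to $A$.

**Definition 2** The *flattening* $\operatorname{Flat}_{A,B}(p)$ is the $m^{|A|}\times m^{|B|}$ matrix whose entry in row $a\in\Sigma^A$ and column $b\in\Sigma^B$ is

$$
\sum_{x:\ x_A=a,\ x_B=b}p(x).
$$

When $\{A,B\}$ is a partition of the leaves, this is the usual flattening of the joint distribution at the leaves. In general, an entry vanishes if $a$ and $b$ disagree on $A\cap B$.

**Definition 3** An *$A$–$B$ path* is a path in $T$ that starts in $A$ and ends in $B$. In particular, each vertex of $A\cap B$ is such a path by itself. A *separator* is a set of vertices meeting every $A$–$B$ path, possibly at an endpoint. Write $\nu_T(A,B)$ for the least size of a separator.

**Example 4 (One vertex)** Suppose that $T$ is a single vertex and $p$ is regular. If the vertex lies in both $A$ and $B$, the flattening is diagonal of rank $m$, and $\nu_T(A,B)=1$. Otherwise the flattening is one nonzero row or column, and $\nu_T(A,B)=0$. □

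The main theorem reduces to this example.

**Theorem 5** *Let $p$ be a regular weight with $m$ states on a tree $T$. For all $A,B\subseteq V$,*

$$
\operatorname{rank}\operatorname{Flat}_{A,B}(p)=m^{\nu_T(A,B)}.
$$

*Proof* We use induction on $|V|$, starting from Example 4. Let $u$ be any leaf and $v$ its neighbor, and let $T',A',B'$ be the results of deleting $u$ from $T,A,B$. If $k$ is the state at $u$ and $y$ is the assignment on $T'$, then

$$
p(k,y)=M(k,y_v)\,q(y),
$$

where $q$ is a regular weight on $T'$ and the matrix $M(k,j)=w_u(k)M_{uv}(k,j)$ is positive and invertible.

*Case 1: $u$ lies in neither set.* The matrix $\operatorname{Flat}_{A,B}(p)$ is also the flattening of the regular weight $\big(\sum_kM(k,y_v)\big)q(y)$ on $T'$, so its rank is $m^{\nu_{T'}(A,B)}$. No $A$–$B$ path visits $u$, so $\nu_T(A,B)=\nu_{T'}(A,B)$.

*Case 2: $u$ lies in both sets.* The flattening is block diagonal, with one block for each state $k$ of $u$. That block is the flattening along $A',B'$ of the regular weight $M(k,y_v)q(y)$, so the total rank is $m\cdot m^{\nu_{T'}(A',B')}$. A separator consists of $u$ together with a separator for $A',B'$ in $T'$, so $\nu_T(A,B)=1+\nu_{T'}(A',B')$.

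*Case 3: $u$ lies in exactly one set.* Transposing if necessary, assume this set is $A$. For $k\in\Sigma$ and $a\in\Sigma^{A'}$, row $(k,a)$ of the flattening is

$$
\sum_{j\in\Sigma}M(k,j)\,r_{j,a},\qquad\text{where}\qquad r_{j,a}(b)=\sum_{y:\ y_v=j,\ y_{A'}=a,\ y_B=b}q(y).
$$

Since $M$ is invertible, the rows have the same span as the vectors $r_{j,a}$. These vectors are the rows of $\operatorname{Flat}_{A'\cup\{v\},B}(q)$, together with some zero vectors if $v\in A'$. So the rank is $m^{\nu_{T'}(A'\cup\{v\},B)}$.

An $A$–$B$ path that visits $u$ must begin $u,v$. We may therefore replace $u$ by $v$ in any separator, and need only consider separators avoiding $u$. Deleting $u$ from the $A$–$B$ paths gives exactly the paths from $A'\cup\{v\}$ to $B$ in $T'$. Hence $\nu_T(A,B)=\nu_{T'}(A'\cup\{v\},B)$. □

The generic statement, which is the corrected form of Eriksson's Theorem 19.5, follows at once.

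**Corollary 6** *In the general Markov model on $T$, with or without stochastic constraints, $\operatorname{Flat}_{A,B}(p)$ has rank at most $m^{\nu_T(A,B)}$ for all parameters, with equality for generic parameters.*

*Proof* Put $r=m^{\nu_T(A,B)}$. The parameters lie in a real affine space, cut out in the stochastic case by the conditions that certain sums equal one. In either case the positive parameters with invertible matrices form a nonempty open subset. The minors of order $r+1$ are polynomials vanishing on this subset, so they vanish identically. Some minor of order $r$ is nonzero at a point of the subset, and the rank is $r$ wherever that minor is nonzero. These conclusions about polynomials apply to complex parameters as well. □

**Example 7 (Eight taxa)** Take $A=\{2,3,4,8\}$ and $B=\{1,5,6,7\}$ in the following tree, with a regular weight.

```
 1(B)                                    7(B)
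    \                                    /
     v1 --- v2 --- v3 --- v4 --- v5 --- v6
    /       |      |      |      |       \
 2(A)      3(A)   4(A)   5(B)   6(B)     8(A)
```

Mark each vertex with the sets containing it. By the proof, a leaf with one mark passes it to its neighbor, and a leaf with both marks contributes a factor of $m$. This bookkeeping is a form of the parsimony algorithm of [Fitch, 1971].

| Deleted | Marks on the remaining path | Factor |
|---|---|---|
| $1,\dots,8$ | AB, A, A, B, B, AB | $1$ |
| $v_1$ | A, A, B, B, AB | $m$ |
| $v_2,v_3$ | AB, B, AB | $1$ |
| $v_4$ | B, AB | $m$ |
| $v_5$ | AB | $1$ |

The last vertex contributes another factor of $m$, so the rank is $m^3$. A smallest separator is $\{v_1,v_4,v_6\}$. □

## 3 Rank conditions for binary trees

From now on $T$ is binary, so that its interior vertices have degree three, and $\{A,B\}$ is a partition of its leaves into nonempty sets. Let $\ell_T(A,B)$ be the least number of edges whose removal disconnects $A$ from $B$. This is the parsimony score of the partition, and the partition is a *split* of $T$ when $\ell_T(A,B)=1$.

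In [Snyman et al., 2023] the next fact is deduced from Menger's theorem. It also has a direct proof.

**Proposition 8** *For a partition of the leaves of a binary tree, $\nu_T(A,B)=\ell_T(A,B)$.*

*Proof* Choosing one endpoint of each edge in a disconnecting set shows that $\nu_T\le\ell_T$. For the converse, let $Z$ be a set of vertices and edges such that every $A$–$B$ path contains a member of $Z$. It suffices to show that any vertex $s\in Z$ can be traded for at most one edge while keeping this property.

Consider the $A$–$B$ paths whose only member of $Z$ is $s$. If $s$ is a leaf, they all use its edge, and we take that edge. Otherwise each of them enters $s$ by one edge and exits by another. No edge is the entrance of one path and the exit of another. If it were, the part of the first path before $s$ and the part of the second after $s$ would join $A$ to $B$ avoiding $Z$. As $s$ has three edges, there is at most one entrance or at most one exit. Take that edge, if it exists. □

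In particular we recover Corollaries 19.6 and 19.7 of [Eriksson, 2005].

**Corollary 9** *For a partition of the leaves of a binary tree, and for regular or generic parameters, $\operatorname{Flat}_{A,B}(p)$ has rank $m^{\ell_T(A,B)}$. The rank is $m$ for a split and at least $m^2$ for any other partition.*

We now return to the printed formula. Let $T_A$ and $T_B$ be the subtrees spanned by $A$ and $B$. Let $R$ be their set of common vertices and $e(A,B)$ their number of common edges. Let $R_A$ consist of the vertices of $R$ with a neighbor in $T_A\setminus R$, and put $\operatorname{mono}(A)=|R\setminus R_A|$. Define $R_B$ and $\operatorname{mono}(B)$ likewise. Theorem 19.5 of [Eriksson, 2005] asserts that the generic rank is $m^{\varepsilon}$, where

$$
\varepsilon=\min\{\,e(A,B)+1-\operatorname{mono}(A),\ \ e(A,B)+1-\operatorname{mono}(B),\ \ |A|,\ \ |B|\,\}.
$$

**Proposition 10** *The number $m^\varepsilon$ is always an upper bound for the rank. It equals the generic rank if and only if $\{A,B\}$ is a split or one of $R_A,R_B,A,B$ is a smallest separator.*

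*Proof* For a split, $R$ is empty and $\varepsilon=1=\nu_T(A,B)$. Otherwise $R$ is nonempty, since two disjoint subtrees are separated by an edge. Then $T_A\cap T_B$ is a tree, so $|R|=e(A,B)+1$ and $\varepsilon=\min\{|R_A|,|R_B|,|A|,|B|\}$. By Corollary 6, it remains to see that these four sets are separators. This is clear for $A$ and $B$.

Given a path from $a\in A$ to $B$, let $s$ be its first vertex in $T_B$. We have $s\ne a$, because the leaf $a$ is not in $T_B$. Every path from $a$ to $T_B$ passes through $s$, including a path within $T_A$ from $a$ to $R$. Thus $s\in R$ and its predecessor lies in $T_A\setminus R$, which means $s\in R_A$. The argument for $R_B$ is symmetric. □

**Example 11** In Example 7 we have $R_A=\{v_1,v_2,v_3,v_6\}$ and $R_B=\{v_1,v_4,v_5,v_6\}$. The printed formula gives $m^4$, whereas the generic rank is $m^3$. The counterexample in [Snyman et al., 2023] shows the same discrepancy. The exponent in Proposition 3.1 of the arXiv version of [Casanellas and Fernández-Sánchez, 2011] is also $4$ here, so the generic equality stated there needs the same correction. □

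## 4 Tree construction

The correction does not affect Eriksson's algorithm, which needs only the gap in Corollary 9. Define the *score* of a partition as the Frobenius distance from its empirical flattening to the set of matrices of rank at most $m$. In practice it is computed from the singular values.

The algorithm starts with each taxon in its own cluster. While four or more clusters remain, it merges the two whose union, set against all the other taxa, has the lowest score. It then joins the last three clusters at a vertex. The following is Theorem 19.14 of [Eriksson, 2005], with its nondegeneracy assumptions made explicit.

**Theorem 12** *Suppose sites are drawn independently from a Markov model on a binary tree $T$, with positive root distribution and positive invertible transition matrices. As the number of sites grows, the algorithm returns $T$ with probability tending to one.*

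*Proof* Scores depend continuously on the distribution. At the true distribution, Corollary 9 shows that splits have score zero and other partitions have positive score, since the matrices of rank at most $m$ form a closed set. There are finitely many partitions. By the law of large numbers, with probability tending to one every split scores lower than every non-split.

Assume this event, and suppose inductively that the current clusters are the leaf sets of disjoint pendant subtrees of $T$. Collapse each subtree to a leaf. While at least four clusters remain, the union of two of them is a side of a split exactly when they form a cherry of the collapsed tree. A cherry exists, so the algorithm merges one, and the induction continues until $T$ is recovered. □

## 5 Comparison of proofs

The simplest earlier proof that we know for all regular parameters is that of [Snyman et al., 2023]. In the numbering of the arXiv version, it has five parts:

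1. preliminary results on two-vertex marginals, rerooting and conditional independence (Section 2.2);
2. an upper bound, obtained by factoring through a separator (Lemma 1);
3. Menger's theorem, which supplies $\nu$ disjoint paths (Proposition 1);
4. monotonicity of rank under marginalization, used to pass to the ends of these paths (Lemma 2);
5. an induction that removes an outermost path and computes a null space (Lemma 3).

The proof of Theorem 5 dispenses with the first four parts. Cases 2 and 3 may be viewed as the fifth part broken into one-vertex steps. Each step is an equality for arbitrary $A$ and $B$, so no family of paths has to be found, and the leaves may be deleted in any order.

If only the generic rank is wanted, another route is to specialize the parameters, placing identity maps along a largest family of disjoint paths. This is the method used for tensor networks in Theorem 3.8 of [Cui et al., 2016]. It still requires a separate upper bound and Menger's theorem, and it does not show that a given regular model attains the generic rank. Leaf deletion gives that stronger conclusion without either ingredient.

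## References

[Allman and Rhodes, 2008] E. S. Allman and J. A. Rhodes. Phylogenetic ideals and varieties for the general Markov model. *Advances in Applied Mathematics* 40, 127–148.

[Casanellas and Fernández-Sánchez, 2011] M. Casanellas and J. Fernández-Sánchez. Relevant phylogenetic invariants of evolutionary models. *Journal de Mathématiques Pures et Appliquées* 96, 207–229. arXiv:0912.1957.

[Cui et al., 2016] S. X. Cui, M. H. Freedman, O. Sattath, R. Stong and G. Minton. Quantum max-flow/min-cut. *Journal of Mathematical Physics* 57, 062206. arXiv:1508.04644.

[Eriksson, 2005] N. Eriksson. Tree construction using singular value decomposition. In L. Pachter and B. Sturmfels (eds.), *Algebraic Statistics for Computational Biology*, Cambridge University Press, 347–358.

[Felsenstein, 1981] J. Felsenstein. Evolutionary trees from DNA sequences: a maximum likelihood approach. *Journal of Molecular Evolution* 17, 368–376.

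[Fitch, 1971] W. M. Fitch. Toward defining the course of evolution: minimum change for a specific tree topology. *Systematic Zoology* 20, 406–416.

[Snyman et al., 2023] J. Snyman, C. Fox and D. Bryant. Parsimony and the rank of a flattening matrix. *Journal of Mathematical Biology* 86. arXiv:2111.14961.

[Sumner, 2017] J. G. Sumner. Dimensional reduction for the general Markov model on phylogenetic trees. *Bulletin of Mathematical Biology* 79. arXiv:1602.07780.
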